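\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{A short proof of the Bad\'{\i}a--Sang\"uesa theorem on counting processes stopped at an independent DFR time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T$ be a random time with decreasing failure rate (DFR), independent of a counting process $N$. Bad\'{\i}a and Sang\"uesa proved that $N(T)$ is discrete DFR if, given the past, the next two interarrival times are associated and stochastically decreasing, and if $T$ and the first interarrival time do not both have an atom at $0$. We give a short proof from the definitions, by bounding on both sides one probability that involves two independent copies of $T$. The proof needs no assumption on atoms, and it replaces association and stochastic ordering by a single weaker inequality between conditional distribution functions. This inequality holds, for example, for every almost surely decreasing sequence of interarrival times.
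\end{abstract}

\section{Introduction}

A lifetime has decreasing failure rate (DFR) when the chance of surviving a further period of given length grows with the age already reached. Such lifetimes are typical of mixed populations, where the weak units fail first, as in the aircraft data analysed by Proschan \cite{Pr}.

This paper concerns the passage of the DFR property from a random time $T$ to the number $N(T)$ of events that an independent counting process records up to that time. The variable $N(T)$ counts, for instance, the spare parts consumed during the life of a machine (Cox \cite[p.\ 42]{Cox}). Questions of this kind were considered for renewal processes by Esary, Marshall and Proschan \cite{EMP}, and the Poisson case is surveyed in Grandell \cite[Ch.\ 7]{Gr}. For increasing failure rates, see Ross, Shanthikumar and Zhu \cite{RSZ} and Bad\'{\i}a \cite{Ba}. Preservation of the DFR property by renewal processes is due to Bad\'{\i}a and Sang\"uesa \cite{BS08}.

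We start from their extension to dependent interarrival times, \cite[Theorem 3.1]{BS}. It states that $N(T)$ is discrete DFR when $T$ is DFR and, given the past, the next two interarrival times are associated, the second being stochastically smaller than the first. It also requires that $T$ and the first interarrival time do not both have an atom at $0$. The only proof we know is that of \cite{BS}, which is also given in \cite[Corollary 5.3]{BSc}. It has three stages. First, the tail of $N(T)$ is expressed through $P(T>t)$, by a formula from \cite{EMP} and the fact that DFR laws have no positive atoms. Next, the first of the discrete DFR inequalities is proved for every DFR survival function, through the new worse than used property. Finally, the other inequalities are reduced to the first one, using the fact that residual lives of a DFR variable are DFR.

The proof below consists of a two-sided estimate, (\ref{key}), followed by the Cauchy--Schwarz inequality. It treats all the discrete DFR inequalities at once and uses none of the auxiliary facts just listed. Two choices make this possible. We work with the events $\{T\geq t\}$, which describe $N(T)$ exactly, so that neither the hypothesis on atoms nor a separate first case arises. We also compare the next two interarrival times with two independent copies of $T$, so that only their joint conditional distribution function matters. Association and stochastic ordering then merge into the weaker condition (\ref{quad}).

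Part of the argument is inherited. Conditioning on the past, a product inequality for the survival function and the final use of Cauchy--Schwarz all occur in \cite{BS}, and the middle term of (\ref{key}) is the counterpart of an expected product of survival functions used in \cite{BS} and \cite{BSc}. Passing from quadrant probabilities to products of monotone functions is a classical idea (Lehmann \cite{Le}). Our contribution is the shorter route and the weaker hypotheses that come with it.

Section 2 fixes the definitions. Section 3 contains the proof (Theorem \ref{main}) and recovers the theorem of \cite{BS} as Corollary \ref{assoc}. Section 4, which is not needed for that purpose, verifies (\ref{quad}) in two other situations, one of them being that of the main result of \cite{BSc}.

\section{Preliminaries}

Let $X_1,X_2,\dots$ be nonnegative random variables, the interarrival times. Put $S_0=0$, $S_n=X_1+\dots+X_n$ and
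\[
N(t)=\sup\{n\geq 0: S_n\leq t\},\quad t\geq 0,
\]
the value $\infty$ being allowed. Since $S_n$ increases with $n$, every nonnegative random time $T$ satisfies
\begin{equation}
\{N(T)\geq n\}=\{S_n\leq T\},\quad n=0,1,\dots. \label{events}
\end{equation}
Monotonicity is always understood in the weak sense.

\begin{defn}
A nonnegative random variable $T$, with $\overline F(t)=P(T>t)$, is \emph{DFR} if, for each $z\geq0$, the ratio $\overline F(t+z)/\overline F(t)$ increases in $t$ on the set of $t\geq 0$ where $\overline F(t)>0$.
\end{defn}

Taking $z=u$ and comparing $t=s$ with $t=s+v$, we get
\begin{equation}
\overline F(s+u)\,\overline F(s+v)\leq \overline F(s)\,\overline F(s+u+v),\quad s,u,v\geq 0 \label{dfr}
\end{equation}
(if $\overline F(s+v)=0$, the left side vanishes).

\begin{defn}
A random variable $L$ with values in $\{0,1,\dots,\infty\}$ is \emph{discrete DFR} (d-DFR) if
\[
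P(L\geq n+1)^2\leq P(L\geq n)\,P(L\geq n+2),\quad n=0,1,\dots.
\]
\end{defn}

\begin{defn}
Let $(U,V)$ be a random vector.
\begin{enumerate}
\item We write $V\leq_{ST}U$ if $P(V\leq v)\geq P(U\leq v)$ for all real $v$.
\item $(U,V)$ is \emph{associated} \cite{EPW} if $\mathrm{Cov}(f(U,V),g(U,V))\geq0$ whenever $f$ and $g$ increase in each coordinate and the covariance exists.
\end{enumerate}
\end{defn}

Finally, we call $(X_1,\dots,X_n)$ the \emph{history} at step $n$, and write $P_n$ for a regular conditional distribution, given this history, of the variables under consideration. In particular, $P_0=P$. Such a distribution exists, is unique for almost every history, and satisfies $E[P_n(A)]=P(A)$ (see \cite[Ch.\ 6]{Ka}). The ``distributional versions'' in \cite{BS} are random vectors having the law of $(X_{n+1},X_{n+2})$ under $P_n$.

\section{DFR property under a quadrant condition on the interarrival times}

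In view of (\ref{events}), we first restate (\ref{dfr}) for the events $\{T\geq t\}$.

\begin{lemma}\label{closed}
If $T$ is DFR, then for all $s,u,v\geq0$,
\begin{equation}
P(s+u\leq T)\,P(s+v\leq T)\leq P(s\leq T)\,P(s+u+v\leq T). \label{dfrc}
\end{equation}
\end{lemma}

\noindent{\bf Proof:} If $u=0$ or $v=0$, the two sides are equal. Otherwise, apply (\ref{dfr}) to $s$, $u-\varepsilon$, $v-\varepsilon$ and let $\varepsilon\downarrow0$. The claim follows because $\overline F(t-\varepsilon)\to P(t\leq T)$ and $\overline F(s)\leq P(s\leq T)$. $\quad\Box$

\begin{theorem}\label{main}
Let $\{N(t):t\geq0\}$ be a counting process with interarrival times $X_1,X_2,\dots$. Suppose that
\begin{description}
\item[a)] $T$ is DFR and independent of the process;
\item[b)] for each $n=0,1,\dots$ and almost every history,
\begin{equation}
P_n(X_{n+1}\leq u)\,P_n(X_{n+1}\leq v)\leq P_n(X_{n+1}\leq u,\ X_{n+2}\leq v) \label{quad}
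\end{equation}
for all real $u$ and $v$.
\end{description}
Then $N(T)$ is d-DFR.
\end{theorem}

\noindent{\bf Proof:} Let $T'$ be a copy of $T$ such that $T$, $T'$ and the process are independent. Fix $n\geq0$ and a history for which (\ref{quad}) holds. Under $P_n$, the sum $S_n$ is a constant, while $T$ and $T'$ keep their law and remain independent of each other and of $(X_{n+1},X_{n+2})$. We have
\begin{equation}
\begin{split}
P_n(S_{n+1}\leq T)^2&\leq P_n(S_n+X_{n+1}\leq T,\ S_n+X_{n+2}\leq T')\\
&\leq P_n(S_n\leq T)\,P_n(S_{n+2}\leq T).
\end{split}\label{key}
\end{equation}
Both bounds follow from Fubini's theorem. For the first, put $u=t-S_n$ and $v=t'-S_n$ in (\ref{quad}), and integrate $(t,t')$ against the law of $(T,T')$. For the second, put $s=S_n$ in (\ref{dfrc}), and integrate $(u,v)$ against the law of $(X_{n+1},X_{n+2})$ under $P_n$.

Now take square roots in (\ref{key}) and average over the history. By the Cauchy--Schwarz inequality,
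\begin{align*}
P(S_{n+1}\leq T)&\leq E\big[P_n(S_n\leq T)^{1/2}\,P_n(S_{n+2}\leq T)^{1/2}\big]\\
&\leq P(S_n\leq T)^{1/2}\,P(S_{n+2}\leq T)^{1/2}.
\end{align*}
By (\ref{events}), this is the d-DFR property of $N(T)$. $\quad\Box$

\medskip
The next statement is \cite[Theorem 3.1]{BS}, without its assumptions that $P(T=0)P(X_1=0)=0$ and that no $X_n$ vanishes almost surely.

\begin{cor}\label{assoc}
Let $\{N(t):t\geq0\}$ be a counting process with interarrival times $X_1,X_2,\dots$. Suppose that
\begin{description}
\item[a)] $T$ is DFR and independent of the process;
\item[b)] $(X_1,X_2)$ is associated and $X_2\leq_{ST}X_1$;
\item[c)] for each $n\geq1$ and almost every history, $(X_{n+1},X_{n+2})$ is associated and $X_{n+2}\leq_{ST}X_{n+1}$, both under $P_n$.
\end{description}
Then $N(T)$ is d-DFR.
\end{cor}

\noindent{\bf Proof:} Let $n\geq0$. Apply association to the increasing functions $-\mathbf 1_{\{x_1\leq u\}}$ and $-\mathbf 1_{\{x_2\leq v\}}$, and then use the stochastic order:
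\begin{align*}
P_n(X_{n+1}\leq u,\ X_{n+2}\leq v)&\geq P_n(X_{n+1}\leq u)\,P_n(X_{n+2}\leq v)\\
&\geq P_n(X_{n+1}\leq u)\,P_n(X_{n+1}\leq v).
\end{align*}
This is (\ref{quad}). $\quad\Box$

\begin{rem}
Condition (\ref{quad}) says that, under $P_n$, the pair $(X_{n+1},X_{n+2})$ is smaller in the lower orthant order \cite[Section 6.G]{SS} than a pair of independent copies of $X_{n+1}$. For independent interarrival times it reduces to $X_{n+2}\leq_{ST}X_{n+1}$. This is the case used for the queuing models in \cite[Section 4]{BS}.
\end{rem}

\section{Examples with dependent interarrival times}

We give two cases in which (\ref{quad}) can be checked with no appeal to association. The first contains \cite[Proposition 3.4]{BSc}, which was proved there separately from the association theorem, under the additional assumption $P(T=0)P(X_1=0)=0$.

\begin{cor}\label{cond}
Let $T$ be DFR and independent of the process. Suppose that, for each $n\geq0$ and each real $v$,
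\begin{equation}
P_n(X_{n+1}\leq v)\leq P_{n+1}(X_{n+2}\leq v)\quad\hbox{almost surely}. \label{step}
\end{equation}
Then $N(T)$ is d-DFR.
\end{cor}

\noindent{\bf Proof:} Multiply (\ref{step}) by $\mathbf 1_{\{X_{n+1}\leq u\}}$ and take conditional expectations given the history at step $n$. This yields (\ref{quad}) for all rational $u,v$, outside a single null set of histories. Right continuity extends it to all real $u,v$, and Theorem \ref{main} applies. $\quad\Box$

\begin{cor}\label{path}
Let $T$ be DFR and independent of the process. If $X_1\geq X_2\geq\cdots$ almost surely, then $N(T)$ is d-DFR.
\end{cor}

\noindent{\bf Proof:} For almost every history, $P_n(X_{n+2}\leq X_{n+1})=1$. The right side of (\ref{quad}) is then at least $P_n(X_{n+1}\leq\min(u,v))$, which is one of the two factors on the left. The other factor is at most $1$, so Theorem \ref{main} applies. $\quad\Box$

\begin{rem}
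The two examples in \cite[Section 5]{BS} are
\[
X_n=Y_1\cdots Y_n\qquad\hbox{and}\qquad X_n=\frac1{z+Y_1+\dots+Y_n}.
\]
In the first, $0\leq Y_i\leq1$. In the second, $z\geq0$, $Y_i\geq0$ and $z+Y_1>0$ almost surely. Both sequences decrease, so Corollary \ref{path} covers them, and the independence of the $Y_i$ assumed in \cite{BS} is unnecessary.
\end{rem}

\begin{rem}
Condition (\ref{quad}) can hold when neither Corollary \ref{assoc} nor Corollary \ref{cond} applies. Let $(X_1,X_2)$ be uniform on the three points $(1,1)$, $(2,\frac12)$, $(3,3)$, and put $X_n=X_2$ for $n\geq3$. The sequence decreases, so (\ref{quad}) holds. The pair $(X_1,X_2)$ is not associated, because
\[
P(X_1\leq1,\ X_2\leq\tfrac12)=0<\tfrac19=P(X_1\leq1)\,P(X_2\leq\tfrac12).
\]
Moreover, (\ref{step}) fails for $n=0$ and $v=2$, because $P(X_1\leq2)=\frac23$ while $P(X_2\leq2\mid X_1=3)=0$.
\end{rem}

\end{document}
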